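# Signature Coefficient Recovery via Few Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coefficient at depth $n$ of the signature of a path can be recovered from signature kernels taken against fixed filtering paths, and the known construction uses at least $2^n$ of them. We ask how many are needed if the filter may leave a weight of at most $\varepsilon$ on the anagrams of the target coefficient, or equivalently may err by $\varepsilon$ times the product of the variations of the channels involved. We show that the answer is bounded by a polynomial in $1/\varepsilon$, whatever the depth. For $\varepsilon\ge 4/n$ it is of exact order $\log(1/\varepsilon)$. Below $1/n$ it climbs a staircase: at accuracy $n^{-\beta}$, $\beta>1$, it equals $n^{\lfloor\beta\rfloor}$ up to a factor $\mathcal O(\log n)$. It becomes exponential in $n$ only when $\varepsilon$ is exponentially small. The filters are built from commutator loops.

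## 1. Introduction

The signature $S(x)$ of a path $x:[0,1]\to\mathbb R^d$ of bounded variation is the series of its iterated integrals $S(x)^I$, indexed by words $I=(i_1,\dots,i_n)$ [2]. Its levels grow exponentially in size. Nevertheless, the signature kernel $\mathbf k_{x,z}=\langle S(x),S(z)\rangle$ can be found by solving a scalar Goursat PDE [12].

Shmelev and Salvi [13] use this to recover a single coefficient. They approximate the word $I$ by a *filter* $\sum_i c_iS(z_i)$, so that $\sum_ic_i\mathbf k_{x,z_i}$ approximates $S(x)^I$. Their filtering paths are rescaled copies of one axis path. There are $(M+1)2^n$ of them, where $M\geq0$ controls the error from deeper levels, so the parallel speed of the method rests on having exponentially many processors. Later algorithms for isolated coefficients [9, 14] work directly with the increments of $x$ and do not use kernels. We know of no earlier filter with a subexponential number of kernels.

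There is a good reason to expect that none exists. On straight lines the problem reduces to writing the monomial $v_1\cdots v_n$ as a sum of powers of linear forms, which takes $2^{n-1}$ terms [10]. On straight lines, however, the coefficient is smaller by a factor $n!$ than the sharp bound

$$|S(x)^{(1,\dots,n)}|\le\prod_{i=1}^n\|x^{(i)}\|_1,$$

where $\|x^{(i)}\|_1$ is the 1-variation of the $i$th channel. This suggests our question: *how many kernels are needed to recover the coefficient to within a fraction $\varepsilon$ of this bound, for all paths at once?*

Denote this number by $N(n,\varepsilon)$; the precise definition is in Section 1.2. Our first result says that at moderate accuracy it is very small.

**Theorem 3.3** (Logarithmic Law). *If $4/n\le\varepsilon\le1/2$, then*
$$2\log_2(1/\varepsilon)\le N(n,\varepsilon)\le6\log_2(1/\varepsilon)+20.$$

As soon as $\varepsilon<1/n$, more than $n$ kernels are needed. This is the first of infinitely many jumps.

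**Theorem 4.4** (Staircase Law). *Let $\beta>0$, $\beta\ne1$, and $k=\lfloor\beta\rfloor$. There is a constant $C_\beta$ such that for all $n\ge2$,*
$$\binom nk\le N(n,n^{-\beta})\le C_\beta\,n^k\log n.$$

Finally, the dependence on the depth can be removed at every accuracy.

**Theorem 5.2** (Depth Independence). *There is an absolute constant $C$ such that $N(n,\varepsilon)\le\min\{2^n,\varepsilon^{-C}\}$ for all $n\geq 2$ and $0<\varepsilon\le1/2$. If $\varepsilon<1/n$, then $N(n,\varepsilon)\ge\min\{2^n,\varepsilon^{-1/2}\}$.*

These results count exact kernel evaluations. We do not claim a running time competitive with the direct methods of [9, 14]. The algebraic literature on signature tensors [1, 4] studies the varieties they fill and their tensor rank, whereas here signatures are the building blocks and a word is the target.

The rest of Section 1 fixes the model. Section 2 constructs the logarithmic filter and Section 3 proves the lower bounds. Section 4 treats the staircase and Section 5 the uniform bound. Section 6 concludes, and the longer proofs are in the appendices.

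### 1.1. Words and Lie Polynomials

We identify the tensor algebra $T(\mathbb R^n)$ with the span of words in the letters $[n]=\{1,\dots,n\}$, taken to be orthonormal. The coefficient of a word $w$ in $F$ is $F^w$, and
$$\|F\|=\sup_w|F^w|,\qquad |F|_1=\sum_w|F^w|.$$
A tensor is *multilinear* on $A\subset[n]$ if its words are all permutations of $A$. For tensors multilinear on disjoint sets, $\|FG\|=\|F\|\|G\|$. We write $e_A$ for the increasing word on $A$, and $e=e_{[n]}$. We also set $[X,Y]=XY-YX$ and $X\circ Y=XY+YX$.

We use Chen's relation $S(x*y)=S(x)S(y)$ and the shuffle identity $\langle S(x),u\sqcup\!\sqcup v\rangle=S(x)^uS(x)^v$. A *Lie polynomial* is a linear combination of iterated brackets of letters. The antipode $\alpha(a_1\cdots a_m)=(-1)^ma_m\cdots a_1$ reverses products and satisfies $\alpha P=-P$ for every Lie polynomial $P$. See [3, 11] for these facts.

For a word $w=a_1\cdots a_m$ with distinct letters, let $\pi(w)$ be the multilinear part of $\log(\exp a_1\cdots\exp a_m)$. This is a Lie polynomial. By [6, 16], its coefficient on $a_{\sigma(1)}\cdots a_{\sigma(m)}$ is $(-1)^d\big/\big(m\binom{m-1}{d}\big)$, where $d$ is the number of descents of $\sigma$. Thus $\Pi(w):=m\,\pi(w)$ satisfies, for $m\ge2$,
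$$\|\Pi(w)-(w-\alpha w)\|\le\frac1{m-1}.\tag{1.1}$$
We extend $\Pi$ linearly.

### 1.2. The Kernel Rank of a Filter

As in [13], filters are obtained as limits. We hold the number of paths fixed along the limit.

**Definition 1.1** (Kernel Rank). For $F\in T(\mathbb R^n)$, let $\kappa(F)$ be the least $r$ such that $F$ is a limit, in the norm $|\cdot|_1$, of sums $\sum_{i=1}^rc_iS(z_i)$, with $c_i\in\mathbb R$ and $z_i$ continuous paths of bounded variation.

Along such a limit, $\sum_ic_i\mathbf k_{x,z_i}\to\langle F,S(x)\rangle$ uniformly over paths $x$ whose variation is below any fixed bound. Our lower bounds use only convergence of the individual coefficients of the filter.

**Definition 1.2.** A tensor $F\in T(\mathbb R^n)$ is an *$\varepsilon$-filter* if
$$\big|\langle F,S(x)\rangle-S(x)^{(1,\dots,n)}\big|\le\varepsilon\prod_{i=1}^n\|x^{(i)}\|_1$$
for all continuous paths $x$ of bounded variation. Let $N(n,\varepsilon)$ be the least kernel rank of an $\varepsilon$-filter.

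**Lemma 1.3.** *$F$ is an $\varepsilon$-filter if and only if it is multilinear on $[n]$ and $\|F-e\|\le\varepsilon$.*

In the language of [13], we require exact anagram class isolation, and order isolation up to $\varepsilon$.

**Lemma 1.4.** *We have $\kappa(F+G)\le\kappa(F)+\kappa(G)$ and $\kappa(FG)\le\kappa(F)\kappa(G)$. For Lie polynomials $P_j,Q_j$,*
$$\kappa\Big(P_0+\sum_{j=1}^mQ_jP_j\Big)\le2m+2.$$
*In particular, $\kappa(P)\le2$ for every Lie polynomial $P$, and $\kappa(e)\le2^n$.*

*Proof of both lemmas.* See Appendix A. ∎

**Remark 1.5.** The upper bounds apply to any word $I=(i_1,\dots,i_n)$ in any dimension. Apply the filter to $x^I=(x^{(i_1)},\dots,x^{(i_n)})$, and note that $\mathbf k_{x^I,z}=\mathbf k_{x,\hat z}$, where $\hat z^{(i)}=\sum_{j:i_j=i}z^{(j)}$. The lower bounds concern words with distinct letters.

### 1.3. Methodology

By (1.1) and Lemma 1.4, two kernels already isolate a word together with its reversal, up to an error $1/(n-1)$. Two problems remain.

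1. *Removing the reversal.* No Lie polynomial distinguishes a word from its reversal. We spread the unwanted term over $2^\ell$ words using $\mathcal O(\ell)$ further kernels.
2. *Passing below $1/n$.* Each further factor $1/n$ should cost only a factor $n$ in kernels. We average over random cuts of the alphabet, and arrange for the cuts to lie inside Lie polynomials, where averaging costs nothing.

## 2. Order Isolation with Logarithmically Many Kernels

Expanding the right-hand side verifies that, in any associative algebra,
$$abX-X\,\frac{a\circ b}{2}=\frac14\Big(a\circ(3bX-Xb)+b\circ(aX-3Xa)+[a,b]\circ X\Big).\tag{2.1}$$
So three anticommutators move a pair of letters from the front of a word to the back and symmetrise it. Identities of this kind are familiar from Herstein's study of the subring generated by the skew elements of a ring with involution [5].

**Proposition 2.1.** *If $4/n\le\varepsilon\le1/2$, then $N(n,\varepsilon)\le6\lceil\log_2(4/\varepsilon)\rceil+2$.*

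*Proof.* Let $\ell=\lceil\log_2(4/\varepsilon)\rceil$. Since $n\ge8$, we have $2\ell\le2\lceil\log_2n\rceil\le n$. Let $a_j,b_j$ be the letters $2j-1,2j$, and put
$$s_j=\tfrac12\,a_j\circ b_j,\qquad W_j=e_{(2j,n]}\,s_1\cdots s_j.$$
Then $W_0=e$ and $\|W_\ell\|=2^{-\ell}$. Each $W_{j-1}-W_j$ has the form (2.1), with $X=e_{(2j,n]}s_1\cdots s_{j-1}$ and $|X|_1=1$. Summing over $j$ gives
$$e=W_\ell+\sum_c c\circ Y_c,$$
where $c$ runs over the $3\ell$ Lie polynomials $a_j,b_j,[a_j,b_j]$. Each $Y_c$ is multilinear on the letters not in $c$. It satisfies $|Y_c|_1\le1$ if $c$ is a letter, and $|Y_c|_1\le1/4$ if $c$ is a bracket.

Since $\alpha(c\circ Y)=-c\circ\alpha Y$,
$$e=\tfrac12(e-\alpha e)+\tfrac12\sum_c c\circ(Y_c-\alpha Y_c)+\tfrac12(W_\ell+\alpha W_\ell).$$
We therefore take
$$F=\tfrac12\Pi(e)+\tfrac12\sum_c c\circ\Pi(Y_c).$$
As $c\circ P=2cP+[P,c]$, Lemma 1.4 gives $\kappa(F)\le6\ell+2$.

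A word can occur in $c\circ Y$ only if it begins or ends with a word of $c$. At each end this leaves at most one letter $c$ and one bracket $c$. By (1.1),
$$\|F-e\|\le\frac1{2(n-1)}+\frac1{n-2}+\frac1{4(n-3)}+2^{-\ell}\le\frac3n+\frac\varepsilon4\le\varepsilon.\qquad∎$$

**Example 2.2.** Taking $\varepsilon=2^{-7}$, we find that 56 kernels give an error below one per cent of the bound at every depth $n\ge512$.

**Remark 2.3** (Path Length). For fixed $\varepsilon$, the saving need not be paid for with exponentially long filtering paths. Fix $q\geq3$ and a word $w$ of length $m\ge3q$. For a uniformly random residue $\theta$, cut $w$ after each position $p\equiv\theta\pmod q$ with $q\le p\le m-q$. Apply $\Pi$ to each piece, bracket the results along a balanced binary tree, and average over $\theta$.

A word that reads some piece neither forwards nor backwards has coefficient at most $1/(q-1)$ in modulus. Any other word, apart from $w$ and its reversal, separates two consecutive letters of $w$ at a cut, and this determines $\theta$. So the average satisfies (1.1) with bound $2/(q-1)$, and for $q$ a large multiple of $1/\varepsilon$ it can replace $\Pi$ above.

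The construction of Appendix A doubles the number of segments at each level of the tree. It therefore realises the filter by axis-parallel paths with $\mathcal O_\varepsilon(n^2)$ segments in total, against the order $n2^n$ of [13].

## 3. Lower Bounds

Let $F$ be multilinear on $[n]$. We say that $A\subset[n]$ *splits* $F$ if $\langle F,u\sqcup\!\sqcup v\rangle\ne0$ for some permutation $u$ of $A$ and some permutation $v$ of $[n]\setminus A$. The family $\mathcal F$ of such sets is closed under complements.

The first bound is the classical catalecticant, or partial derivatives, argument (see [8]) applied to the shuffle product.

**Proposition 3.1.** *We have $\kappa(F)\ge|\mathcal F|$. Consequently,*
$$N(n,\varepsilon)\ge\sum_{j:\ \varepsilon\binom nj<1}\binom nj.$$

*Proof.* For each $A\in\mathcal F$ choose words $u_A,v_A$ as in the definition. By multilinearity, the matrix $\big(\langle F,u_A\sqcup\!\sqcup v_B\rangle\big)_{A,B\in\mathcal F}$ is diagonal, and it is invertible. If $F$ is replaced by a signature, the shuffle identity gives a matrix of rank at most one. Matrices of rank at most $r$ form a closed set, so $\kappa(F)\ge|\mathcal F|$.

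If $F$ is an $\varepsilon$-filter, then $\langle F,e_A\sqcup\!\sqcup e_{[n]\setminus A}\rangle\ge1-\varepsilon\binom n{|A|}$. This gives the second claim. ∎

For $\varepsilon\ge1/n$ this yields only two kernels, and a different argument is needed.

**Proposition 3.2.** *For $0<\varepsilon<1$, $N(n,\varepsilon)\ge\min\{n+1,\,2\log_2(1/\varepsilon)\}$.*

*Proof.* Let $F$ be an $\varepsilon$-filter with $r:=|\mathcal F|\le n$. We find a signed sum of at most $2^{r/2}$ words, one of which is $e$, that is orthogonal to $F$.

Taking multilinear parts in $g=\exp\log g$, for $g$ a product of exponentials of letters, and extending linearly gives
$$F=\sum_{j\ge1}\frac1{j!}\sum_{u_1,\dots,u_j}\langle F,u_1\sqcup\!\sqcup\cdots\sqcup\!\sqcup u_j\rangle\,\pi(u_1)\cdots\pi(u_j).\tag{3.1}$$
Here the letter sets of the non-empty words $u_i$ partition $[n]$. In every non-zero term, all these sets belong to $\mathcal F$.

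Let $\partial A$ be the set of $i\in[n-1]$ such that exactly one of $i,i+1$ lies in $A$. Starting from $\Gamma=\emptyset$, add $\partial A$ to $\Gamma$ whenever some $A\in\mathcal F$ has $1\le|\partial A\setminus\Gamma|\le2$, until this is no longer possible. Each complementary pair is used at most once, and the pair $\emptyset,[n]\in\mathcal F$ is never used. Hence $|\Gamma|\le r-2$, and we may fix $p\in[n-1]\setminus\Gamma$.

Call a permutation *tame* if $i$ and $i+1$ are adjacent in it for all $i\in[n-1]\setminus\Gamma$. Consider a segment of a tame word with letter set $A\in\mathcal F$. The segment has two ends, so $|\partial A\setminus\Gamma|\le2$, and therefore $\partial A\subset\Gamma$. It follows that reversing the segment gives a tame word, and that the segment contains $p+1$ if it contains $p$.

Let $O$ be the set of words reached from $e$ by repeatedly reversing segments that contain $p$ and have letter set in $\mathcal F$. All these words are tame. A permutation is determined by its set of inverted pairs, and reversing a segment on $A$ changes this set by symmetric difference with $\binom A2$. Exactly $r/2$ members of $\mathcal F$ contain $p$, so $|O|\le2^{r/2}$.

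For $w\in O$, let $y(w)=(-1)^\nu$, where $\nu$ is the number of letters preceding the adjacent pair $\{p,p+1\}$. Fix a non-zero term of (3.1), and let $m$ be the degree of its Lie factor containing $p$. Reversing the corresponding segment is an involution on the words of $O$ that occur in this term. It multiplies the coefficient by $(-1)^{m-1}$ and $y$ by $(-1)^m$. Hence $\sum_{w\in O}y(w)F^w=0$, and
$$1=\Big|\sum_{w\in O}y(w)(e-F)^w\Big|\le\varepsilon\,2^{r/2}.$$
The result follows from Proposition 3.1. ∎

If $\varepsilon\ge4/n$, then $2\log_2(1/\varepsilon)\le n$. Propositions 2.1 and 3.2 thus give our first main result.

**Theorem 3.3.** *If $4/n\le\varepsilon\le1/2$, then $2\log_2(1/\varepsilon)\le N(n,\varepsilon)\le6\log_2(1/\varepsilon)+20$.*

## 4. The Staircase

Fix an integer $k\ge0$. In Sections 4.1–4.3, implied constants depend only on $k$.

### 4.1. Random Cuts

We compute with formal symbols and substitute Lie polynomials for them afterwards. A *zone* is a finite ordered list of symbols, called *blocks*. A *gap* is a pair of consecutive blocks of a zone. It is *broken* in a word if its two blocks are not adjacent there.

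Given $q\ge1$, we lay a zone of $d$ blocks on an interval of $(d-1)q+1$ letters. The letters in positions $1,q+1,2q+1,\dots$ are the *anchors* of the blocks. Between each two consecutive anchors, cut the interval at one of the $q$ possible places, uniformly and independently. For a block $m$, let $\phi(m)=[\cdots[[a_1,a_2],a_3],\dots]$, where $a_1<a_2<\cdots$ are the letters in the piece containing its anchor.

We also allow *plain symbols*. For these, $\phi$ is a fixed multilinear Lie polynomial of norm at most one, and any one of its letters serves as anchor. Symbols occurring in the same word always use disjoint letters. Extend $\phi$ to an algebra homomorphism, and put $\Phi=\mathbb E\,\phi$.

**Lemma 4.1.** *Let $X$ be multilinear on the blocks of some zones together with some plain symbols. If every word of $X$ has at least $s$ broken gaps, then $\|\Phi(X)\|\le q^{-s}\|X\|$.*

*Proof.* For a word $u$ in the symbols, $\|\phi(u)\|\le1$. Suppose $\phi(u)^w\ne0$. The order of the anchors in $w$ determines $u$.

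If a gap $(m,m')$ is broken in $u$, some symbol $z$ stands between $m$ and $m'$. A letter whose value lies between the anchors of $m$ and $m'$ belongs to one of these two blocks. Its side of the anchor of $z$ in $w$ tells us which. So $w$ determines the cut at every broken gap, and $\mathbb P(\phi(u)^w\ne0)\le q^{-s}$. ∎

### 4.2. Merging Lie Factors

A *complete bracket* of height $0$ is a block. The complete bracket of height $h$ on a list of $2^h$ blocks is the bracket of the complete brackets on its two halves.

Choose $t=2^s\ge8(k+1)$ and put $h=t(s+1)$. For $1\le i\le t$, let
$$U_i=E_i\,[C_i,D_i]\,[A_i,B_i].$$
Here $E_i,C_i,D_i$ are the complete brackets of height $h$ on three zones, and $[A_i,B_i]$ is the complete bracket of height $h+1$ on a fourth. All $4t$ zones are distinct. Set $U=U_t\cdots U_1$ and
$$\mathcal K=\big\{U_t\cdots U_{i+1}E_i\,c\ :\ 1\le i\le t,\ c\in\{1,C_i,D_i,[C_i,D_i]\}\big\}.$$
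Each $K\in\mathcal K$ is a product of Lie polynomials on whole zones. Different zones are cut independently, so $\Phi(K)$ is again a product of $\mathcal O(1)$ Lie polynomials. Hence $\kappa(\Phi(K))=\mathcal O(1)$.

The next result says that, in the presence of $U$, a product of complete brackets can be merged into a single Lie polynomial.

**Proposition 4.2** (Merging). *Let $Y$ be a product of complete brackets of height $h$, on disjoint lists of blocks from a further zone. Then*
$$UY=\sum_{K\in\mathcal K}KP_K+Z,$$
*where all terms are multilinear, the $P_K$ are Lie polynomials, and every word of $Z$ has at least $2k+2$ broken gaps.*

*Proof.* See Appendix B. ∎

### 4.3. Absorbing a Word

Take a further zone of $(k+2)2^h$ blocks. Let $H_0,\dots,H_{k+1}$ be the complete brackets on its consecutive runs of $2^h$ blocks, and define
$$M=U\,[\cdots[[H_0,H_1],H_2],\dots,H_{k+1}].$$
Lay the zones of $M$ on consecutive intervals, in the order in which they are written. Then $\Phi(M)$ is a product of $3t+1$ Lie polynomials on fixed consecutive intervals. Each has norm one and has coefficient one on its increasing word.

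**Proposition 4.3** (Absorption). *Suppose $q^{k+1}\ge n^k$. Let $v$ be a word of at most $n$ distinct plain symbols, and let $0\le j\le k$. Then there are Lie polynomials $P_{K,u}$ such that*
$$\Big\|\Phi(Mv)-\sum_{K\in\mathcal K}\sum_u\Phi(K)\,P_{K,u}\,\Phi(u)\Big\|=\mathcal O(q^{-j-1}),$$
*where $u$ runs over the subsequences of $v$ of length at most $j$, and all terms are multilinear on the same letters.*

*Proof.* See Appendix C. ∎

### 4.4. Assembling the Filter

It remains to introduce copies of $\Phi(M)$ into the word $e$.

**Theorem 4.4.** *Let $\beta>0$, $\beta\ne1$, and $k=\lfloor\beta\rfloor$. Then $\binom nk\le N(n,n^{-\beta})\le C_\beta n^k\log n$ for all $n\ge2$.*

*Proof.* Since $\beta\ne1$, we have $n^{-\beta}\binom nk<1$, and Proposition 3.1 gives the lower bound. For the upper bound we may take $n$ large. Constants may now depend on $\beta$.

Reversing all words and the order of the alphabet gives a mirror image $M'$ of $M$, for which Proposition 4.3 holds with $v$ on the left. A *pattern* is a tensor $\Phi(M')\Phi(M)$ laid on an interval of $\mathcal O(q)$ letters. It has norm one and has coefficient one on the increasing word. Put
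$$\delta=\frac{k+1-\beta}2,\qquad\ell=\lceil2^{(k+1)/\delta}\rceil,\qquad r=\lceil\delta\log_2n\rceil.$$
Partition $[n]$ into consecutive intervals $J_1,\dots,J_r$, each carrying $\ell$ disjoint patterns. This is possible with $q\asymp n/\log n$, so that $q^{k+1}\ge n^k$.

Let $W_{i,p}$ be obtained from $e_{J_i}$ by substituting the $p$th pattern for the corresponding segment, and let $R_i=e_{J_i}-\ell^{-1}\sum_pW_{i,p}$. For different $p$, the tensors $W_{i,p}-e_{J_i}$ have no word in common. Hence $\|R_i\|\le1/\ell$. Telescoping gives
$$e=R_1\cdots R_r+\frac1\ell\sum_{i=1}^r\sum_{p=1}^\ell R_1\cdots R_{i-1}\,W_{i,p}\,e_{J_{i+1}}\cdots e_{J_r}.\tag{4.1}$$
The first term has norm at most $\ell^{-r}\le n^{-k-1}$, and we discard it.

Take as plain symbols the $n$ letters and the $\mathcal O(\log n)$ Lie factors of the patterns. Split the $(i,p)$ summand of (4.1) in the middle of its pattern, writing it as $XY$. Then $Y=\Phi(Mv)$ for a word $v$ of plain symbols. The factor $X$ is a linear combination of tensors $\Phi(v'M')$ whose weights have total modulus at most $2^r\le2n^\delta$.

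Apply Proposition 4.3 to each of these tensors, and collect the terms with the same $K$ and $u$. There are $\mathcal O(n^j)$ possible words $u$, and a sum of Lie polynomials is a Lie polynomial. So for $0\le j\le k$ we obtain $X_j,Y_j$ of kernel rank $\mathcal O(n^j)$ with
$$\|X-X_j\|=\mathcal O(n^\delta q^{-j-1}),\qquad\|Y-Y_j\|=\mathcal O(q^{-j-1}).$$

We combine them by Smolyak's rule [15]. With $X_{-1}=0$, put $G=\sum_{j=0}^k(X_j-X_{j-1})Y_{k-j}$. Then $\kappa(G)=\mathcal O(n^k)$, and
$$XY-G=(X-X_k)Y+\sum_{j=0}^k(X_j-X_{j-1})(Y-Y_{k-j})$$
has norm $\mathcal O(n^\delta q^{-k-1})$.

Summing over the $\mathcal O(\log n)$ pairs $(i,p)$ gives a multilinear tensor of kernel rank $\mathcal O(n^k\log n)$. Its distance from $e$ is $\mathcal O(n^{\delta-k-1}\log^{k+2}n)=o(n^{-\beta})$. ∎

## 5. A Bound Independent of the Depth

The constant $C_\beta$ grows rapidly with $\beta$, so Theorem 4.4 does not cover very small $\varepsilon$. A recursion on halves of the alphabet does, with a larger exponent.

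**Proposition 5.1.** *There is an absolute constant $C_0$ such that $N(n,\varepsilon)\le n\,\varepsilon^{-C_0}$ for all $n\geq1$ and $0<\varepsilon\le1/2$.*

*Proof.* See Appendix D. ∎

**Theorem 5.2.** *There is an absolute constant $C$ such that $N(n,\varepsilon)\le\min\{2^n,\varepsilon^{-C}\}$ for all $n\ge2$ and $0<\varepsilon\le1/2$. If $\varepsilon<1/n$, then $N(n,\varepsilon)\ge\min\{2^n,\varepsilon^{-1/2}\}$.*

*Proof.* The bound $2^n$ is in Lemma 1.4. For the bound $\varepsilon^{-C}$, use Theorem 3.3 if $n\ge4/\varepsilon$, and Proposition 5.1 otherwise.

If $\varepsilon<1/n$, let $j\ge1$ be the largest integer with $j\le n/2$ and $\varepsilon\binom nj<1$. If $j=\lfloor n/2\rfloor$, Proposition 3.1 gives $N(n,\varepsilon)\ge2^n$. Otherwise it gives $1/\varepsilon\le\binom n{j+1}\le\binom nj^2\le N(n,\varepsilon)^2$. ∎

## 6. Conclusion

The number of kernels needed to isolate a signature coefficient is governed by the accuracy required. It is logarithmic in $1/\varepsilon$ down to $\varepsilon=4/n$. It then rises by a factor of roughly $n$ at each power of $1/n$, and for all $\varepsilon<1/n$ it satisfies $\log N(n,\varepsilon)\asymp\min\{n,\log(1/\varepsilon)\}$.

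We have not decided whether the factor $\log n$ in Theorem 4.4 is needed when $k\ge1$, nor found the best exponent in Theorem 5.2. The weights of our filters diverge in the limit, as those of any finite difference do, and their behaviour under inexact kernel evaluations remains to be studied.

## Appendix A. Proofs of Lemmas 1.3 and 1.4

*Proof of Lemma 1.3.* The coefficients indexed by permutations of $[n]$ are the masses that $dx^{(1)}\otimes\cdots\otimes dx^{(n)}$ gives to disjoint simplices. Their moduli therefore sum to at most $\prod_i\|x^{(i)}\|_1$. This proves sufficiency.

Conversely, let $F$ be an $\varepsilon$-filter, and scale the channels of $x$ by $\lambda_1,\dots,\lambda_n$. Then $\langle F,S(x)\rangle$ becomes a polynomial in $\lambda$ bounded by a constant times $|\lambda_1\cdots\lambda_n|$. It is thus a multiple of this monomial. Signature coefficients are linearly independent functions of the path, so $F$ is multilinear. Testing on the path that takes a unit step along each axis, in the order $w$, gives $|(F-e)^w|\le\varepsilon$. ∎

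*Proof of Lemma 1.4.* Subadditivity is clear. Submultiplicativity follows from Chen's relation, since $|\cdot|_1$ is an algebra norm.

We next recall the commutator construction behind Chow's theorem (see [3]). Consider the tensors $P$ for which there are paths $z_\eta$, $\eta>0$, with $S(z_\eta)=1+\eta P+o(\eta)$ in $|\cdot|_1$. They include the letters. They form a vector space, by concatenation, time reversal and rescaling of $\eta$. If $g=1+\eta P+o(\eta)$ and $g'=1+\eta Q+o(\eta)$ are signatures, then so is
$$gg'g^{-1}g'^{-1}=1+[g-1,g'-1]\,g^{-1}g'^{-1}=1+\eta^2[P,Q]+o(\eta^2).$$
So the space contains every Lie polynomial.

It follows that, for any path $y$ and Lie polynomial $P$, the series $S(y)P=\lim\eta^{-1}(S(y*z_\eta)-S(y))$ is a limit of combinations of two signatures. Choosing paths $y_{j,\eta}$ for the $Q_j$, we have
$$P_0+\sum_jQ_jP_j=\lim_{\eta\to0}\Big(\Big(P_0-\eta^{-1}\sum_jP_j\Big)+\sum_jS(y_{j,\eta})\,\eta^{-1}P_j\Big).$$
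The expression under the limit is a sum of $m+1$ such series. ∎

## Appendix B. Proof of Proposition 4.2

A block is *inner* if it is neither first nor last in its zone. A *mark* in a word is a pair of adjacent blocks from different zones, at least one of them inner. An inner block that lies in a mark belongs to a broken gap. Each block lies in at most two marks, and each gap has two blocks. So a word with $t$ marks has at least $t/4\ge2k+2$ broken gaps, and it suffices to produce $t$ marks.

All products and brackets below are taken between tensors multilinear on disjoint sets of blocks. Let $\mathfrak g(0,j)$ consist of the multilinear Lie polynomials all of whose words have at least $j$ marks. For $d\ge1$, let $\mathfrak g(d,j)$ consist of the multilinear sums of brackets $[X_1,X_2]$ with $X_i\in\mathfrak g(d-1,j_i)$ and $j_1+j_2\ge j$.

Concatenation does not destroy marks, so $\mathfrak g(d,j)\subset\mathfrak g(d-1,j)$ by induction on $d$. A complete bracket of height $d$ lies in $\mathfrak g(d,0)$. A *$(d,j)$-product* is a product of elements of spaces $\mathfrak g(d,j_i)$ with $\sum_i j_i\ge j$. All its words have at least $j$ marks.

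**Lemma B.1.** *Let $L$ be a multilinear Lie polynomial in inner blocks of one zone, and let $X\in\mathfrak g(d,j)$ contain no block of that zone. Then $[L,X]\in\mathfrak g(d,j+1)$.*

*Proof.* For $d=0$, the junction of a word of $L$ with a word of $X$ is a new mark. The induction step is $[L,[X_1,X_2]]=[[L,X_1],X_2]+[X_1,[L,X_2]]$. ∎

**Lemma B.2.** *Let $E[C,D][A,B]$ be one of the $U_i$. Let $Y$ be a $(d,j)$-product on other zones, with $s+1\le d\le h$. Then*
$$E[C,D][A,B]\,Y=\sum_{c\in\{1,C,D,[C,D]\}}E\,c\,P_c+Z+Y',$$
*where the $P_c$ are Lie polynomials, every word of $Z$ has at least $t$ marks, and $Y'$ is a linear combination of $(d-s-1,j+1)$-products.*

*Proof.* First regard $A,B,C,D$ and the factors of $Y$ as letters. Call a word in these letters *separated* if $A$ and $B$ are not adjacent. For $w=u_1\cdots u_p\,AB\,v_1\cdots v_m$, expand the Lie polynomial
$$\big[\,[u_1,[\dots,[u_p,A]\cdots]],\ [[\cdots[B,v_1],\dots],v_m]\,\big].$$
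The terms in which $A$ and $B$ are adjacent are exactly $w$ and $-\alpha w$. The same holds with $A$ and $B$ exchanged. Thus, whenever $A$ and $B$ are adjacent in $w$, the tensor $w-\alpha w$ is a Lie polynomial modulo separated words.

For any $w$ and any Lie polynomial $c$, we have
$$2[C,D]w=[C,D]\circ w+C\circ(D\circ w)-D\circ(C\circ w),$$
$$c\circ w=c\,(w-\alpha w)+\big(wc-\alpha(wc)\big).$$
Apply the first identity with $w=[A,B]Y$, and then the second to each of its three terms. This gives $[C,D][A,B]Y=\sum_ccP_c$ modulo separated words.

It remains to treat $E$ times a separated word. Suppose $A$ comes before $B$; the other case is identical. Then $A$ has a neighbouring factor on each side, possibly $E$ on the left. Each neighbour lies in some $\mathfrak g(d,j')$ and contains no block from the zone of $A$.

Expand $A$ into products of its $2t$ complete sub-brackets of height $h-s-1$. Exactly one of these contains a block that is not inner. So in each product, either the first $t$ or the last $t$ sub-brackets consist of inner blocks only. Suppose it is the last $t$, and call them $L_1,\dots,L_t$. Otherwise argue in the same way with the left neighbour.

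Expanding $s$ levels of brackets writes the right neighbour as a combination of $(d-s,j')$-products $X_1\cdots X_t$. Now pass from
$$L_1\cdots L_t\,X_1\cdots X_t\qquad\text{to}\qquad L_1X_1\,L_2X_2\cdots L_tX_t$$
by successive exchanges $L_iX_p=X_pL_i+[L_i,X_p]$. The final product has at least $t$ marks in every word, and we assign it to $Z$. By Lemma B.1, each commutator term, together with the remaining factors, is a $(d-s-1,j+1)$-product. ∎

*Proof of Proposition 4.2.* The tensor $Y$ is an $(h,0)$-product. Apply Lemma B.2 to $U_1Y$, then to $U_2$ times the resulting $Y'$, and so on. Since $h=t(s+1)$, all $t$ steps are allowed. The $i$th step contributes terms $U_t\cdots U_{i+1}E_icP_c$ and words with at least $t$ marks. What remains at the end is a combination of $(0,t)$-products, whose words also have at least $t$ marks. ∎

## Appendix C. Proof of Proposition 4.3

The last factor of $M$ is a signed sum of $2^{k+1}$ products of the $H_i$, and it suffices to treat one of them. Write it as $G_0G_1\cdots G_{j+1}$, where each $G_p$ is a non-empty product of some of the $H_i$.

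We work modulo words with a repeated symbol, as in Milnor's reduced Magnus expansion [7]. Write $X^\gamma=\gamma^{-1}X\gamma$. For a symbol $a$, we have $(1+a)^{-1}=1-a$ and $X^{1\pm a}=X\pm[X,a]$. So these conjugations preserve Lie polynomials.

Order the plain symbols as they occur in $v$, and let $g=\prod_a(1+a)$. Write $g=g_ag_a'$, where $g_a$ ends with the factor $1+a$. The part of $g$ that contains all the plain symbols is $v$. We may therefore work with $UG_0\cdots G_{j+1}\,g$ and take multilinear parts at the end.

Repeated use of $X(1+a)=X^{1+a}+aX^{1+a}$ gives
$$Xg=X^g+\sum_a aX^{g_a}g_a',\qquad X^{g_b}g_b'=X^g+\sum_{a>b}aX^{g_a}g_a'.$$
Apply the first identity to $G_1\cdots G_{j+1}$, the second to $G_2\cdots G_{j+1}$, and continue. This yields
$$G_1\cdots G_{j+1}\,g=\sum_{i=0}^j\ \sum_{a_1<\dots<a_i}a_1G_1^{g_{a_1}}\cdots a_iG_i^{g_{a_i}}\,(G_{i+1}\cdots G_{j+1})^g+R,\tag{C.1}$$
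where
$$R=\sum_{a_1<\dots<a_{j+1}}a_1G_1^{g_{a_1}}\cdots a_{j+1}G_{j+1}^{g_{a_{j+1}}}\,g'_{a_{j+1}}.$$

*The remainder.* In a term of $UG_0R$, the factor between $G_{p-1}$ and $G_p$ is $g_{a_{p-1}}a_p\,g_{a_p}^{-1}$, with $g_{a_0}=1$. Each of its words consists of an increasing word, then $a_p$, then a decreasing word, and $a_p$ is its largest symbol. The factor after $G_{j+1}$ is $g$. So a word determines $a_1,\dots,a_{j+1}$ and arises in only one way, which gives $\|UG_0R\|\le1$.

Blocks from different $G_p$ are never adjacent in these words. The $G_p$ divide one zone into $j+2$ non-empty classes, so at least $j+1$ gaps are broken. By Lemma 4.1, the multilinear part of $UG_0R$ has an image under $\Phi$ of norm at most $q^{-j-1}$.

*The other terms.* There are $\mathcal O(n^j)$ other terms in (C.1). In each, write $a_p=(1+a_p)-1$ and move the factors $1+a_p$ to the right by conjugation. After multiplication by $UG_0$, the term becomes a signed sum of at most $2^j$ expressions
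$$U\,G_0\,G_1^{\gamma_1}\cdots G_{j+1}^{\gamma_{j+1}}\,\tau.\tag{C.2}$$
Here $\tau$ is an ordered product of at most $j$ factors $1+a$. Each $\gamma_p$ is an initial subproduct of $g$ times the inverse of an initial subproduct of $\tau$.

Let $\psi$ be the homomorphism that sends each block $m$ of $G_p$ to $m^{\gamma_p}$, for $p\ge1$, and fixes the other blocks. By Proposition 4.2 with $Y=G_0\cdots G_{j+1}$, the expression (C.2) equals
$$\sum_{K\in\mathcal K}K\,\psi(P_K)\,\tau+\psi(Z)\,\tau.$$
Each $\psi(P_K)$ is a Lie polynomial, and so is its component on any given set of symbols. The multilinear part of the sum is therefore a sum of terms $KPu$, with $P$ a Lie polynomial and $u$ a subsequence of $v$ of length at most $j$. Since $K$ consists of whole zones, $\Phi(KPu)=\Phi(K)\Phi(P)\Phi(u)$. The average $\Phi(P)$ is a Lie polynomial, so these terms have the required form.

Finally, let $z$ be one of the $\mathcal O(1)$ words of $Z$. The tensor $\psi(z)\tau$ is obtained from $z$ by inserting factors in the plain symbols before, between and after its blocks. Such insertions leave broken gaps broken.

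Each inserted factor is a signed sum of $\mathcal O(1)$ terms $g_1u\,g_2^{-1}$, where $u$ is a word and $g_1,g_2$ now denote initial subproducts of $g$. The coefficients of such a term have modulus at most two. Indeed, a word with distinct symbols factors as an increasing word, then $u$, then a decreasing word in at most one way if $u$ is non-empty, and in at most two ways otherwise. Hence $\|\psi(Z)\tau\|=\mathcal O(1)$.

By Lemma 4.1, all these terms together contribute $\mathcal O(n^kq^{-2k-2})=\mathcal O(q^{-k-1})$. ∎

## Appendix D. Proof of Proposition 5.1

For an interval $J=\{a_1<\dots<a_m\}$, let $L_J=[a_1,[a_2,\dots,a_m]]$ be the bracket nested to the right, and $L'_J=[[a_1,a_2],\dots,a_m]$ the bracket nested to the left. For $m\ge2$, put
$$G_{[m]}=\frac1{m-1}\sum_{v=1}^{m-1}L_{[1,v]}\,L'_{(v,m]}.$$
Define $G_J$ for other intervals by translation, with $G_J=e_J$ if $|J|\le1$. Let $R_J=e_J-G_J$.

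The $v$th summand has coefficients $0,\pm1$, with coefficient one on $e_{[m]}$. In each of its words, the descents occupy a run of positions ending at $v-1$ and a run starting at $v+1$, either of which may be empty. A word other than $e_{[m]}$ therefore occurs for at most two values of $v$, namely those next to its first run of descents. For $|J|=m\ge2$, this gives
$$\|G_J\|\le1,\qquad\kappa(G_J)\le4m,\qquad\|R_J\|\le\min\{1,2/(m-1)\}.\tag{D.1}$$

*A recursion.* Let $n\ge4$, $m=\lfloor n/2\rfloor$, $A=[1,m]$ and $B=(m,n]$. Iterating $L'_{(v,b)}\,b=L'_{(v,b]}+b\,L'_{(v,b)}$ gives
$$G_Ae_B=Q+\sum_{b>m}D_b\,e_{(b,n]},$$
where
$$Q=\frac1{m-1}\sum_{v<m}L_{[1,v]}L'_{(v,n]},\qquad D_b=\frac1{m-1}\sum_{v<m}L_{[1,v]}\,b\,L'_{(v,b)}.$$
Both have kernel rank $\mathcal O(n)$, and $\|Q-e\|=\mathcal O(1/n)$ as in (D.1). The position of $b$ determines $v$, so $\|D_b\|\le1/(m-1)$. In every word of $D_b$, the letter $b$ is the largest of the first $m$ letters. So tensors $D_bX_b$ with different $b$ have no word in common, whatever the $X_b$.

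By mirror symmetry, $e_AG_B=Q'+\sum_{a\le m}e_{[1,a)}D'_a$, with the corresponding properties. Expanding $R_AR_B$ now gives
$$R_{[n]}=K+\sum_{b>m}D_be_{(b,n]}+\sum_{a\le m}e_{[1,a)}D'_a+R_AR_B,\tag{D.2}$$
where $K=Q+Q'-G_AG_B-G_{[n]}$. Each of the four tensors in $K$ is within $\mathcal O(1/n)$ of $e$. Thus $\|K\|=\mathcal O(1/n)$ and $\kappa(K)=\mathcal O(n^2)$.

*Expansions.* Let $\theta\ge2^8$ be a constant, to be chosen below. We say that a multilinear tensor $X$ has *size* $(\sigma,\gamma)$ if it is a finite sum $\sum_{j\ge0}X_j$ of tensors multilinear on the same letters, with
$$\max_w\sum_j2^j|X_j^w|\le\sigma,\qquad\sum_j\theta^{-j}\kappa(X_j)\le\gamma.$$
Sizes add under sums, and multiply under products on disjoint letters. When expansions with no word in common are added, the first component may be taken to be the maximum instead of the sum. Shifting the index by $p$ turns $(\sigma,\gamma)$ into $(2^p\sigma,\theta^{-p}\gamma)$.

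We claim that, for a suitable $\theta$, every $R_J$ has size $(2,\frac12)$, and has size $(\frac12,\frac12)$ if $|J|\ge9$.

Suppose this holds for all intervals shorter than $n$, where $n\ge18$. Then $e_J=G_J+R_J$ has size $(3,5n)$ for these intervals. By the disjointness noted above, the first three terms of (D.2) together have size $(c/n,\,cn^3)$, where $c$ is an absolute constant independent of $\theta$. A shift by $\lceil\frac12\log_2n\rceil$ turns this into $(2c/\sqrt n,\,c/n)$. Both components are at most $\frac14$ once $n$ exceeds an absolute constant $n_0\geq18$. The last term of (D.2) has size $(\frac14,\frac14)$, which completes the induction step for $n>n_0$.

For $|J|\le n_0$, use the expansion with the single term $X_1=R_J$. By (D.1) it has the required size, provided $\theta\ge2\max_{m\le n_0}\kappa(R_{[m]})$. We fix such a $\theta$, and the claim follows.

Thus $e$ has size $(3,5n)$. Keeping the terms of index less than $p=\lceil\log_2(3/\varepsilon)\rceil$ gives an $\varepsilon$-filter of kernel rank at most $5n\theta^p$. For $\varepsilon\le1/2$, this is at most $n\varepsilon^{-C_0}$ with $C_0$ absolute. ∎
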